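# Change-Point Detection via Sketching under Eavesdropping: The Optimal Trade-off between History and Delay

Claude

*Autonomous unpublished manuscript*

***Abstract*—A high-dimensional stream with an unknown baseline is observed through one noisy linear sketch per time step, and at some point it undergoes a structured change. Since the baseline is unknown, sketching directions must be reused, so an attacker can observe them before choosing the change. We determine, up to constant factors, when a weak change of this kind can be detected and localized. Consider sparse, group-sparse or low-rank changes of Gaussian width $w$, at constant error probability. A pre-change history of order $w/\mathrm{SNR}$ is necessary and sufficient, and the least possible product of history and delay is of order $w^2/\mathrm{SNR}^2$. If the attacker also overhears the sketches, the required history rises to $w^2/\mathrm{SNR}$. The characterization covers every intermediate level of eavesdropping and arbitrarily small error probabilities. The lower bounds hold for adaptively chosen sketching vectors with bounded entries, and a simple non-adaptive energy test attains them.**

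***Index Terms*—streaming data, change-point detection, sketching, Gaussian width, minimax lower bounds**

## I. Introduction

A system that monitors a fast, high-dimensional stream may be able to record only one number per data vector. Chi and Wu [1] showed that this suffices to detect and locate a structured change, even when the baseline is dense and unknown. They apply a list of random vectors cyclically, cancel the baseline by subtracting consecutive cycles, and run the LASSO. Their guarantee needs about $w^2/\rho$ sketches on each side of the change, where $w$ is a Gaussian width and $\rho$ is the signal-to-noise ratio. They left open the trade-off among localization accuracy, sketching complexity and $\rho$.

That trade-off depends on how the change is chosen. If it is independent of the sketching vectors, then $O(1/\rho)$ random sketches detect it and its structure plays no role [2]. Independence is unsafe in one of the motivating applications of [1], an attack on a few sensors. A sketch in a new direction has no baseline value to be compared with. The monitor must therefore return to directions it has already used, and an attacker may have seen them. The LASSO bound behind [1] holds for all sparse changes at once, so it withstands such an attacker. We ask what this protection really costs.

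Let $n_0$ be the length of the clean history, $n_1$ the detection delay, and $e^{-L}$ the error probability. Let $d=w^2$, and let $\kappa$ be the fraction of the noise variance that the attacker overhears. For weak sparse, group-sparse and low-rank changes, we prove that detection is possible if and only if

$$n_1\rho\ \ge\ C L,\tag{1}$$

$$n_0\rho\ \ge\ C\big(L+\sqrt{dL}+\kappa d\big),\tag{2}$$

$$n_0n_1\rho^2\ \ge\ C\,dL,\tag{3}$$

up to the value of the constant $C$. We also show that the optimum requires order $d$ distinct sketching vectors. Finally, we determine the cost of a deterministic design, which answers a question in [2].

Section II sets up the model. Section III presents the monitor, its analysis, the lower bounds and related work. Section IV specializes the results, and Section V concludes.

## II. Problem Formulation and Background

### A. Data stream model

The stream consists of vectors $\beta_t\in\mathbb R^p$ with

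$$\beta_t=\begin{cases}\beta,& t\le t^\star,\\ \beta+\Delta,& t>t^\star.\end{cases}$$

The baseline $\beta$ is arbitrary and unknown. The change-point $t^\star\ge n_0$ is unknown, and $t^\star=\infty$ means that nothing changes. A change is *admissible* if $\Delta\in K$ and $\|\Delta\|^2\ge\rho$, where $K$ is a known cone. Throughout, a cone is a nonzero set closed under multiplication by all real scalars, and $\|\cdot\|$ is the Euclidean norm.

### B. Sketching framework

At time $t$ the *monitor* chooses $x_t\in\mathcal X$ and observes

$$y_t=x_t^T\beta_t+\epsilon_t,\qquad \epsilon_t=\sqrt\kappa\,\xi_t+\sqrt{1-\kappa}\,\zeta_t,$$

where all $\xi_t,\zeta_t$ are independent $\mathcal N(0,1)$ variables and $\kappa\in[0,1]$. The set $\mathcal X$ is either the cube $[-1,1]^p$ or the larger ball $\{\|x\|^2\le p\}$. Sketching vectors thus have entries of order one, which is the scaling under which the LASSO bound used in [1] holds.

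The vector $x_t$ may depend on a private random seed and on $y_1,\dots,y_{t-1}$. The monitor is *non-adaptive* if $x_t$ depends on the seed only. After each observation the monitor may raise an alarm. Its memory and computation are unrestricted.

The *adversary* knows $\beta$ and sees $(x_t,\xi_t)$ for $t\le t^\star$. It then picks an admissible $\Delta$, possibly at random. For $\kappa=0$ it learns only the past sketching vectors. For $\kappa=1$ it also learns all past sketches.

Fix $0<\delta\le0.01$ and put $L=\log(1/\delta)$. A monitor is **reliable** if the following hold for every $\beta$.

- With no change, any given window of $n_1$ consecutive times contains an alarm with probability at most $\delta$.
- For every finite $t^\star\ge n_0$ and every adversary, the window $(t^\star,t^\star+n_1]$ contains an alarm with probability at least $1-\delta$.

The first alarm of a reliable monitor locates $t^\star$ to within $n_1$, with probability at least $1-\delta(1+\lceil t^\star/n_1\rceil)$.

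### C. Low-complexity changes

As in the atomic norm framework [3], complexity is measured by the Gaussian width:

$$w(K)=\mathbb E\sup_{u\in K,\ \|u\|=1}g^Tu,\qquad g\sim\mathcal N(0,I_p),\qquad d=w(K)^2.$$

Our upper bound holds for every cone. The lower bounds use two conditions, which are verified for the usual models in Section IV.

We call $K$ **$D$-regular** on $\mathcal X$ if there is a cone $K_0$ with $K_0-K_0\subseteq K$ and $w(K)\le Dw(K_0)$, and a finite group $\Gamma$ of orthogonal maps preserving $K_0$, such that

$$\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}(x^T\gamma u)^2\le\|u\|^2\qquad(x\in\mathcal X,\ u\in K_0).\tag{4}$$

We call $K$ **$D$-rich** if it contains all $k$-sparse vectors on some set of $N$ coordinates, where $2\le k\le N$ and $d\le Dk\log(eN/k)$.

### D. Standard inequalities

For probability measures $P,Q$, an event $E$ and a function $f$, we have (see [4])

$$\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2,\tag{5}$$

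$$\mathbb E_Pf\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f.\tag{6}$$

If $P$ has a smooth positive density $f$ relative to $\mathcal N(0,1)$, the logarithmic Sobolev inequality [5] states that

$$\mathrm{KL}(P\|\mathcal N(0,1))\le\tfrac12\mathbb E_P(f'/f)^2.\tag{7}$$

For Lipschitz $f$ and a standard Gaussian vector $g$, the dual form of Talagrand's transport inequality [6], [7] states that

$$\log\mathbb E\exp\Big(\inf_{g'}\big\{f(g')+\tfrac12\|g-g'\|^2\big\}\Big)\le\mathbb Ef(g).\tag{8}$$

Finally, for $j\ge L$, the tail bounds of [8] give

$$\mathbb P(\chi_j^2>j+7\sqrt{jL})\le\delta^2,\qquad \mathbb P(\chi_j^2<j-3\sqrt{jL})\le\delta^2.\tag{9}$$

## III. Change-point Detection and Localization

Let $M\le C_1$ be large absolute constants, and set

$$m=\lceil C_1(d+L)\rceil,\quad \ell=\Big\lfloor \frac{n_1}2\Big\rfloor,\quad r=\min\Big\{\Big\lfloor \frac{n_0}m\Big\rfloor,\Big\lceil \frac M\rho\Big\rceil\Big\},\quad j=\min\Big\{m,\Big\lfloor\frac\ell r\Big\rfloor\Big\}.$$

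The monitor works as follows. At unused time steps it takes $x_t=0$.

- **Input:** public vectors $v_1,\dots,v_m\in\{\pm1\}^p$ satisfying the conclusion of Lemma 1 below.
- **Calibration:** during the first $n_0$ steps, cycle $r$ times through the vectors. Store the average $\bar y_i$ of the sketches taken with $v_i$.
- **Probing:** divide the remaining time into blocks of length $\ell$. At the start of each block, privately draw a uniformly random $j$-element set $J\subseteq\{1,\dots,m\}$. Use each $v_i$ with $i\in J$ exactly $r$ times, and call the resulting average $\bar y_i'$.
- **Thresholding:** at the end of the block, raise an alarm if
$$S=\frac r2\sum_{i\in J}(\bar y_i'-\bar y_i)^2>j+7\sqrt{jL}.$$

Every admissible change disturbs a constant fraction of the $m$ sketches, and the adversary cannot predict which ones will be checked. A longer history makes each stored value more accurate, so fewer of them need checking.

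### A. Performance Analysis

**Theorem 1 (Achievability).** *There is an absolute constant $C$ with the following property. Let $K$ be any cone, let $\rho\le1$, and let $n_0\ge C(d+L)$. If (1)–(3) hold, the monitor above is reliable.*

For weak changes, meaning $\rho\le\min\{1,d^{-1/2}\}$, the requirement $n_0\ge C(d+L)$ already follows from (2). The sketching vectors come from Mendelson's small-ball method [9].

**Lemma 1.** *Let $v_1,\dots,v_m$ be independent and uniform on $\{\pm1\}^p$, with $m\ge C_1d$. With probability at least $1-e^{-m/128}$, every $u\in K$ satisfies $|v_i^Tu|\ge\|u\|/4$ for at least $m/16$ indices $i$.*

*Proof.* Let $u$ range over unit vectors in $K$, and put $\phi(z)=\min\{1,(4|z|-1)_+\}$. Since $\mathbb E(v_i^Tu)^4\le3$, the Paley–Zygmund inequality gives
$$\mathbb E\phi(v_i^Tu)\ge\mathbb P(|v_i^Tu|\ge1/2)\ge3/16.$$
Symmetrization, contraction and comparison of signs with Gaussians [4] give

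$$\mathbb E\sup_u\sum_i\big[\mathbb E\phi(v_i^Tu)-\phi(v_i^Tu)\big]\le8\,\mathbb E\sup_u\sum_iv_i^Tu\le8\sqrt{\pi md/2}\le\frac m{16}.$$

By the bounded differences inequality, the supremum is at most $m/8$ with the stated probability. On that event $\sum_i\phi(v_i^Tu)\ge m/16$ for all $u$. The claim follows because $\phi(z)\le\mathbf 1\{|z|\ge1/4\}$. □

*Proof of Theorem 1.* We choose $M$, then $C_1$, then $C$. Put $\theta=r\rho$. We first show that

$$j\ge ML,\qquad j\theta^2\ge ML,\qquad\theta\ge M\kappa.\tag{10}$$

Since $n_0\ge m$ and $\rho\le1$, we have $\min\{n_0\rho/(2m),M\}\le\theta\le2M$. Conditions (1)–(3) imply
$$n_0\rho\ge C'(\sqrt{mL}+\kappa m),\qquad n_0n_1\rho^2\ge C'mL,$$
where $C'\to\infty$ as $C\to\infty$. The first inequality gives $\theta\ge M\kappa$ and $m\theta^2\ge ML$. By (1), $\ell/r\ge n_1\rho/(3\theta)\ge2ML$. Hence $j\ge ML$ and $j\ge\min\{m,n_1\rho/(6\theta)\}$. Finally, $n_1\rho\theta\ge\min\{C'L/2,MCL\}\ge6ML$. This proves (10).

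With no change, $S\sim\chi_j^2$ in each block. A window of length $n_1$ contains at most three block ends, so by (9) its false alarm probability is at most $3\delta^2\le\delta$.

Now suppose a change occurs. The window $(t^\star,t^\star+n_1]$ contains a complete block. In that block,

$$S=\big\|b_J+\sqrt{\kappa/2}\,\eta_J+\sqrt{1-\kappa/2}\,\eta'\big\|^2,\qquad b_i=\sqrt{r/2}\;v_i^T\Delta .$$

Here $\eta\sim\mathcal N(0,I_m)$ is formed from the calibration variables $\xi_t$. The vector $\eta'\sim\mathcal N(0,I_j)$ collects the remaining noise and is independent of $(\Delta,\eta,J)$. The set $J$ is independent of $(\Delta,\eta)$.

By Hoeffding's inequality for sampling without replacement, $J$ contains at least $j/32$ of the indices supplied by Lemma 1, except with probability $e^{-j/512}\le\delta^2$. In that case $\|b_J\|^2\ge j\theta/1024$. Also $\|\eta_J\|^2\le2j$, except with probability $\delta^2$. Since $\kappa\le\theta/M$, these two events give

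$$\lambda:=\big\|b_J+\sqrt{\kappa/2}\,\eta_J\big\|^2\ge j\theta/4096 .$$

Expand the square in $S$. Apply the Gaussian tail bound to the cross term and (9) to $\|\eta'\|^2$. Except with further probability $2\delta^2$,

$$S\ge\lambda-4\sqrt{\lambda L}+j-\frac{\kappa j}2-3\sqrt{jL}\ \ge\ j+\frac\lambda2-\frac{\kappa j}2-11\sqrt{jL}.$$

By (10), $\kappa j\le j\theta/M$ and $\sqrt{jL}\le j\theta/\sqrt M$. For large $M$, the statistic therefore exceeds the threshold. The miss probability is at most $4\delta^2\le\delta$. □

### B. Lower Bounds

**Theorem 2 (Converse).** *Let $K$ be $D$-regular on $\mathcal X$. There is $c>0$, depending only on $D$, with the following property. Consider a reliable monitor, possibly adaptive, whose first $n_0$ sketching vectors always span at most $m$ dimensions. (One can always take $m=n_0$.) Put $d_m=m(e^{cd/m}-1)$, so that $d_m\ge cd$. Then*

$$\min\{n_0,n_1\}\rho\ge L,\qquad n_0\rho\ge c\kappa d_m,\qquad n_0^2\rho^2\ge c\,d_mL.\tag{11}$$

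*If the monitor is non-adaptive, or if $\mathcal X$ is the cube and $K$ is $D$-rich, then also*

$$n_0n_1\rho^2\ge c\,d_mL.\tag{12}$$

The proof uses three lemmas. The first supplies a random structured vector with high entropy. The second turns it into an attack that is sub-Gaussian in the geometry of any given design. The third shows that adaptive measurements gather little evidence against such an attack.

**Lemma 2.** *If $K$ is $D$-regular, there is a finitely supported random vector $V$ with the following properties, where $A=16D^2$ and $H=d/(8D^2)$:*

1. *The difference of any two possible values of $V$ lies in $K$.*
2. *$\mathbb E(x^TV)^2\le A\rho$ for every $x\in\mathcal X$.*
3. *An independent copy $\tilde V$ satisfies $\mathbb P(\|V-\tilde V\|^2<\rho)\le e^{-H}$.*

*If $\mathcal X$ is the cube and $K$ is $D$-rich, one can instead take $A=4$ and $H\ge c_0d/D$, with $c_0>0$ absolute. In this version, $V$ is a sum of $k'=\lfloor k/2\rfloor$ independent symmetric vectors, each having a single nonzero entry of magnitude $\sqrt{4\rho/k'}$.*

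*Proof.* Let $\mathcal P$ be a maximal set of unit vectors in $K_0$ with pairwise distances at least $1/(2D)$. Every unit vector in $K_0$ differs from a point of $\mathcal P$ by an element of $K$ of norm at most $1/(2D)$. Hence

$$\frac{w(K)}D\le w(K_0)\le\sqrt{2\log|\mathcal P|}+\frac{w(K)}{2D},$$

which gives $\log|\mathcal P|\ge H$. Let $V=4D\sqrt\rho\,\gamma u$, with $\gamma\in\Gamma$ and $u\in\mathcal P$ independent and uniform. Property 1 holds because $V\in K_0$, and property 2 follows from (4). Given $\gamma$, an open ball of radius $\sqrt\rho$ contains at most one value of $V$. This gives property 3.

In the rich case, choose $k'$ disjoint sets of $q=\lfloor N/k'\rfloor\ge2$ coordinates. In each set, independently place $\pm\sqrt{4\rho/k'}$ at a uniform position with a uniform sign. Properties 1 and 2 are immediate. If $\|V-\tilde V\|^2<\rho$, the two vectors agree on more than $7k'/8$ of the sets. This has probability at most $2^{k'}(2q)^{-7k'/8}\le(2q)^{-3k'/8}$. So we may take $H=\frac38k'\log(2q)\ge c_0k\log(eN/k)$. □

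**Lemma 3 (Resampling attack).** *Let $V$ be as in Lemma 2, let $R$ be a $p\times p$ matrix, and let $W\sim\mathcal N(0,I_p)$ be independent of $V$. Put $Y=RV+W$. Draw $V'$ afresh from the conditional law of $V$ given $Y$, and set $\Delta=V-V'\in K$. Then $V'$ has the law of $V$, and*

$$W+R\Delta\sim\mathcal N(0,I_p),\qquad \mathbb Ee^{u^TR\Delta}\le e^{2\|u\|^2}\ \text{ for all }u,\qquad \mathbb P(\|\Delta\|^2<\rho)\le\frac{I(V;Y)+\log2}{H}.$$

*Proof.* The pairs $(V',Y)$ and $(V,Y)$ have the same law. Therefore $W'=Y-RV'=W+R\Delta$ is standard Gaussian. The second claim follows from Cauchy–Schwarz, since $R\Delta=W'-W$. For the third, apply (5) to the joint law of $(V,V')$ and the product of its marginals, and use $I(V;V')\le I(V;Y)$. □

**Lemma 4 (Adaptive observation of a sub-Gaussian shift).** *Let $h$ be a finitely supported random vector with $\psi(u):=\log\mathbb Ee^{u^Th}\le\nu\|u\|^2/2$ for all $u$. Suppose that, given $h$ and $o_1,\dots,o_{t-1}$, the observation $o_t$ is $\mathcal N(a_t^Th,1)$, where $a_t$ is a function of $o_1,\dots,o_{t-1}$. Assume that $B=\sum_{t\le n}a_ta_t^T\preceq I$ always. Let $P$ be the law of $o=(o_1,\dots,o_n)$, and let $Q=\mathcal N(0,I_n)$. Then*

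$$\mathrm{KL}(P\|Q)\le\nu\, I(h;o),\qquad I(h;o)\le\tfrac12\mathbb E\,h^TBh.\tag{13}$$

*If $\nu\le1/4$, then also*

$$I(h;o)\le\tfrac12\sup_B\ \mathbb E_g\,\psi\big(\sqrt8\,B^{1/2}g\big),\tag{14}$$

*where $g$ is standard Gaussian and the supremum is over the possible values of $B$.*

*Proof.* Let $\hat h_t=\mathbb E[h\mid o_1,\dots,o_t]$. Given the past, the density of $o_t$ relative to $\mathcal N(0,1)$ is
$$f(z)=\mathbb E\big[\exp\big(za_t^Th-(a_t^Th)^2/2\big)\,\big|\,o_1,\dots,o_{t-1}\big],$$
and $(f'/f)(o_t)=a_t^T\hat h_t$. Moreover, $a_t^T\hat h_t=\mathbb E[a_t^T\hat h_n\mid o_1,\dots,o_t]$. The chain rule, (7) and Jensen's inequality give

$$\mathrm{KL}(P\|Q)\le\tfrac12\sum_t\mathbb E(a_t^T\hat h_t)^2\le\tfrac12\sum_t\mathbb E(a_t^T\hat h_n)^2\le\tfrac12\mathbb E\|\hat h_n\|^2 .$$

Apply (6) to the posterior and the prior of $h$, with the function $h\mapsto\hat h_n^Th/\nu$. This gives $\|\hat h_n\|^2\le2\nu\,\mathrm{KL}(P_{h|o}\|P_h)$, and averaging proves the first part of (13). The second part follows from
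$$I(h;o)\le\mathbb E\,\mathrm{KL}(P_{o|h}\|Q)=\tfrac12\mathbb E\,h^TBh.$$

For (14), let $\Lambda=\sup_B\log\mathbb E\exp(h^TBh)$, with the expectation under the prior. Since $B$ is a function of $o$, another use of (6) gives
$$2I(h;o)\le\mathbb E\,h^TBh\le I(h;o)+\Lambda .$$
Thus $I(h;o)\le\Lambda$. For fixed $B$,
$$\mathbb E\exp(h^TBh)=\mathbb E_g\exp\psi(\sqrt2B^{1/2}g).$$
Put $f(g)=\frac12\psi(\sqrt8B^{1/2}g)$, which is Lipschitz because $h$ is bounded. By convexity of $\psi$, for every $g'$,

$$\psi(\sqrt2B^{1/2}g)\le f(g')+f(g-g')\le f(g')+2\nu\|g-g'\|^2 .$$

Since $2\nu\le1/2$, inequality (8) yields $\log\mathbb E\exp(h^TBh)\le\mathbb Ef(g)$. □

*Proof of Theorem 2.* Take $t^\star=n_0$, and let $E$ be the event of an alarm in $(n_0,n_0+n_1]$. All laws below are those of the seed and the first $n_0+n_1$ sketches.

**Step 1: the linear bounds.** Fix a unit vector $u\in K_0$, and let $\Delta=\sqrt\rho\,\gamma u$ for $\gamma\in\Gamma$. Let $Q_0$ be the law under $\beta_t\equiv0$. Let $Q_\gamma$ be the law under baseline $0$ and change $\Delta$. Applying (5) to the complement of $E$ gives

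$$\frac L2\le\mathrm{KL}(Q_0\|Q_\gamma)=\frac12\,\mathbb E_{Q_0}\sum_{t=n_0+1}^{n_0+n_1}(x_t^T\Delta)^2 .$$

Averaging over $\gamma$ and using (4) gives $n_1\rho\ge L$. With baseline $-\Delta$ and change $\Delta$, the sum runs over $t\le n_0$ instead, so $n_0\rho\ge L$.

Take $V,A,H$ from Lemma 2, using the rich version when it applies. Put $F=m(e^{H/(4m)}-1)$. It suffices to prove the remaining bounds with $F$ in place of $d_m$. If $H<8$, then $F\le e^2$ and they follow from the linear bounds. Assume from now on that $H\ge8$.

**Step 2: the attack.** Put $\Sigma=\mathbb EVV^T$ and $s_0=F/(An_0\rho)$. Choose $\tau>0$ with
$$\tau\operatorname{tr}\Sigma\le\min\{1/(2s_0),\,An_0\rho/2\},$$
and draw $\beta\sim\mathcal N(0,\tau^{-1}I)$. Let $\mathcal F$ denote the seed together with the first $n_0$ sketches. Define

$$G=\tau I+\sum_{t\le n_0}x_tx_t^T,\qquad\hat\beta=G^{-1}\sum_{t\le n_0}x_ty_t,\qquad Z=G^{1/2}(\beta-\hat\beta).$$

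Adaptive selection of the $x_t$ does not alter the form of the likelihood. Hence $Z\sim\mathcal N(0,I)$ given $\mathcal F$.

The adversary knows $G$. It applies Lemma 3 with $R=\sqrt s\,G^{1/2}$ for some $s\le s_0$, using a vector $W$ that is standard Gaussian given $\mathcal F$. The matrix $\Sigma^{1/2}(G-\tau I)\Sigma^{1/2}$ has rank at most $m$ and trace at most $An_0\rho$. So, given $\mathcal F$,

$$I(V;Y)\le\tfrac12\log\det\big(I+s\Sigma^{1/2}G\Sigma^{1/2}\big)\le\frac m2\log\Big(1+\frac{sAn_0\rho}m\Big)+\frac{s\tau}2\operatorname{tr}\Sigma\le\frac H8+\frac14 .$$

By Lemma 3, $\Delta$ is admissible with probability at least $3/4$. When it is not, the adversary substitutes any admissible vector.

Let $P_1$ be the law obtained by always using $\Delta$, without this substitution. Let $P_0$ be the law with no change. Reliability gives $P_1(E)\ge3/4-\delta$ and $P_0(E)\le\delta$. By (5),

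$$\mathrm{KL}(P_1\|P_0)\ge L/2.\tag{15}$$

We now make two different choices of $W$.

**Step 3: using the overheard noise.** Suppose that $\kappa s_0\ge1$, and take $s=1/\kappa$. Write $Z=\Omega\bar\epsilon$, where

$$\bar\epsilon=(\sqrt\tau\beta,\epsilon_1,\dots,\epsilon_{n_0}),\qquad\Omega=G^{-1/2}\big[\sqrt\tau I,\,-x_1,\dots,-x_{n_0}\big],\qquad\Omega\Omega^T=I .$$

The adversary draws $\omega_0\sim\mathcal N(0,I_p)$ and forms $\xi_0=\sqrt{\kappa\tau}\,\beta+\sqrt{1-\kappa}\,\omega_0$. It then uses $W=\Omega(\xi_0,\xi_1,\dots,\xi_{n_0})$.

For $t\ge1$, put $\omega_t=\sqrt{1-\kappa}\,\xi_t-\sqrt\kappa\,\zeta_t$, so that $\xi_t=\sqrt\kappa\,\epsilon_t+\sqrt{1-\kappa}\,\omega_t$. The vector $\bar\omega=(\omega_0,\dots,\omega_{n_0})$ is standard Gaussian and independent of the seed and $\bar\epsilon$. Also $W=\sqrt\kappa Z+\sqrt{1-\kappa}\,\Omega\bar\omega$. Consequently, given $\mathcal F$,
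$$Z=\sqrt\kappa\,W+\sqrt{1-\kappa}\,\tilde W$$
with $W,\tilde W$ independent standard Gaussian vectors. After the change,

$$G^{1/2}(\beta+\Delta-\hat\beta)=\sqrt\kappa\,(W+R\Delta)+\sqrt{1-\kappa}\,\tilde W .$$

The vector $W+R\Delta$ is independent of $\tilde W$, and it is standard Gaussian by Lemma 3. So $\beta+\Delta$ and $\beta$ have the same law given $\mathcal F$. Then $P_1=P_0$, which contradicts (15). Hence $\kappa s_0<1$, that is, $n_0\rho>\kappa F/A$.

**Step 4: using only the sketching vectors.** Now take $s=s_0$, and let the adversary draw $W$ independently of everything else. Condition on $\mathcal F$. The vector $h=G^{1/2}\Delta$ is independent of $Z$. By Lemma 3, it satisfies the hypothesis of Lemma 4 with $\nu=4/s_0$.

Renumber the post-change times as $1,\dots,n_1$. Put $u_t=G^{-1/2}x_t$ and $\tilde y_t=y_t-x_t^T\hat\beta$, so that $\tilde y_t=u_t^T(Z+h)+\epsilon_t$. Define

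$$\Pi_t=\Big(I+\sum_{i\le t}u_iu_i^T\Big)^{-1},\qquad\mu_t=\Pi_t\sum_{i\le t}u_i\tilde y_i .$$

Given $h$ and $\tilde y_1,\dots,\tilde y_t$, the vector $Z+h$ has law $\mathcal N(\mu_t+\Pi_th,\Pi_t)$. Therefore the quantities

$$o_t=\frac{\tilde y_t-u_t^T\mu_{t-1}}{\sqrt{1+u_t^T\Pi_{t-1}u_t}},\qquad a_t=\frac{\Pi_{t-1}u_t}{\sqrt{1+u_t^T\Pi_{t-1}u_t}}$$

follow the model of Lemma 4. The sequences $o$ and $\tilde y$ determine each other step by step. With no change, $o$ is standard Gaussian.

The Sherman–Morrison formula gives $a_ta_t^T=\Pi_{t-1}-\Pi_t$. Thus $B=I-\Pi_{n_1}$, which is bounded by both $I$ and $\sum_tu_tu_t^T$. Writing $G_1$ for the sum of $x_tx_t^T$ over the $n_1$ post-change times, we get

$$B\preceq I,\qquad G^{1/2}BG^{1/2}\preceq G_1.\tag{16}$$

Let $\bar I=I(h;o\mid\mathcal F)$. Since $\mathcal F$ has the same law under $P_0$ and $P_1$, inequalities (13) and (15) give $L/2\le4\bar I/s_0$. Equivalently,

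$$FL\le8An_0\rho\,\bar I.\tag{17}$$

**Step 5: bounding $\bar I$.** Given $\mathcal F$, we have $\mathbb E\Delta\Delta^T\preceq4\Sigma$. By (13) and $B\preceq I$,
$$\bar I\le2\,\mathbb E\operatorname{tr}(G\Sigma)\le3An_0\rho.$$
Together with (17), this completes the proof of (11).

For a non-adaptive monitor, $G_1$ is determined by $\mathcal F$. Then (13) and (16) give $\bar I\le2\,\mathbb E\operatorname{tr}(G_1\Sigma)\le2An_1\rho$, and (12) follows.

It remains to treat adaptive monitors on the cube, with $K$ rich. If $s_0<16$, then $n_0\rho>F/(16A)$, and (12) follows from $n_1\rho\ge L$. Otherwise $\nu\le1/4$, so (14) applies.

Fix a possible value of $B$, and let $z=\sqrt{32}\,G^{1/2}B^{1/2}g$. By (16), each coordinate of $z$ is a centered Gaussian variable of variance at most $32n_1$. Write $V=\sum_{i\le k'}V^{(i)}$ as in Lemma 2. We use Cauchy–Schwarz with the symmetry of $V$, then independence of the summands, then Jensen's inequality:

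$$\begin{aligned}\mathbb E_g\psi(\sqrt8B^{1/2}g)&\le\mathbb E_g\log\mathbb E_Ve^{z^TV}=\sum_{i\le k'}\mathbb E_g\log\mathbb E_Ve^{z^TV^{(i)}}\\&\le\sum_{i\le k'}\log\mathbb E_V\mathbb E_ge^{z^TV^{(i)}}\le k'\cdot16n_1\cdot\frac{4\rho}{k'}=64n_1\rho .\end{aligned}$$

Hence $\bar I\le32n_1\rho$, and (17) gives (12). □

The same lemmas show why the order of the probes should be secret.

**Theorem 3 (Public schedules).** *Let $K$ be $D$-regular on $\mathcal X$. Suppose the monitor is non-adaptive and the adversary also knows its future sketching vectors. Then reliability requires*

$$n_1\rho\ge c\,(L+\sqrt{dL}),$$

*where $c>0$ depends only on $D$. This holds for every $n_0$, even if $\kappa=0$ and the monitor knows $\beta$. Conversely, for $\kappa=0$ and $\rho\le1$, a deterministic monitor is reliable with $n_1=2n_0$ whenever $n_0\ge C\max\{(L+\sqrt{dL})/\rho,\ d+L\}$.*

*Proof.* Take $\beta=0$ and $t^\star=n_0$. Step 1 gives $n_1\rho\ge L$, so we may assume $H\ge8$. Condition on the seed. Put $G=\tau I+G_1$ and $s=H/(4An_1\rho)$, with $s\tau\operatorname{tr}\Sigma\le1/2$.

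Apply Lemma 3 with $R=\sqrt s\,G^{1/2}$ and an independent $W$. Then $I(V;Y)\le\frac s2\operatorname{tr}(G\Sigma)\le H/8+1/4$, so (15) holds as before. Lemma 4 applies directly to the post-change sketches, with $h=G^{1/2}\Delta$, $a_t=G^{-1/2}x_t$ and $\nu=4/s$. It gives
$$L/2\le(4/s)\cdot2An_1\rho=32A^2n_1^2\rho^2/H.$$

For the converse, apply Theorem 1. When $n_1=2n_0$ we have $j=m$, so the monitor uses no randomness. □

We note two consequences of the dependence on $m$ in Theorem 2.

First, the ratio $d_m/d$ is bounded only if $m\gtrsim d$. A monitor with $n_0^2\rho^2=O(dL)$ must therefore use order $d$ distinct sketching vectors. The same holds when $n_0n_1\rho^2=O(dL)$ and (12) applies. Using fewer vectors costs a factor exponential in $d/m$.

Second, taking $m=n_0$ in (11) gives $n_0\gtrsim L+d/\log(2+d)$ whenever $\rho\le1$. The side condition $n_0\ge C(d+L)$ in Theorem 1 is thus necessary up to a logarithmic factor, even for changes that are not weak.

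### C. Comparisons to Related Work

The stream model and the cancellation of the baseline by repeated sketches are due to Chi and Wu [1], who give no lower bound. Work on sketched or controlled sequential detection [10]–[12] assumes a known pre-change law and a change fixed in advance. Cho, Kley and Li [13] allow a dense unknown baseline in regression, but their covariates are not chosen by the observer.

Arias-Castro [2] proved that structure does not help a randomized design to detect a signed vector. In Section 4.4 of that paper he asked for a design that detects every fixed vector without averaging over the design. For a deterministic schedule, the attack in Theorem 3 is independent of the noise, so the theorem applies to his question. At constant error probability, the price for weak $k$-sparse vectors with $k\ge2$ is a factor of order $\sqrt{k\log(ep/k)}$. The known detection boundary for sparse regression [14] concerns random designs with independent entries, whereas Theorem 3 covers all designs.

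Square-root and product laws are known for discrete problems in which the resource is a number of bits. They hold for private-coin equality testing [15]–[17], online memory checking [18] and adversarial sketching of sparse sets [19]. Our monitor uses their idea of privately spot-checking a public code. Drawing two inputs independently given simulated messages, as in Lemma 3, appears in the equality lower bound of Bottesch, Gavinsky and Klauck [20]. The fact that a posterior error in a Gaussian channel is controlled by the noise appears in [21].

The discrete bounds do not cover our monitor, which has unlimited memory and chooses each real-valued measurement after seeing all earlier ones. Lemma 4 handles this adaptivity. Its first inequality is similar in spirit to the interactive data processing inequality of [22].

Mendelson, Paouris and Vershynin [23] and Smirnov [24] study an adversary who perturbs a Gaussian sample after seeing it. For highly symmetric sets, [23] identifies the Gaussian width as the detectability threshold. This corresponds to $\kappa=1$ with an orthogonal design. Step 3 obtains that order for every design, including adaptive ones, and treats partial eavesdropping as well. Attacks on linear sketches such as [25] concern a different resource, the number of queries needed to break a hidden sketch.

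## IV. Examples

Consider three models, each with $k\ge2$. Their widths are standard.

| Change | Order of $d$ |
|---|---|
| $k$-sparse vector | $k\log(ep/k)$ |
| supported on $k$ of $N$ equal disjoint groups | $kp/N+k\log(eN/k)$ |
| $p_1\times p_2$ matrix of rank at most $k\le\min\{p_1,p_2\}$ | $k(p_1+p_2)$ |

**Corollary 1.** *In each of these models, let $\mathcal X=[-1,1]^p$ and $\rho\le\min\{1,d^{-1/2}\}$. Among all adaptive randomized monitors, conditions (1)–(3) are necessary for reliability with one absolute constant and sufficient with another. In particular, no delay suffices below the history threshold (2). Above it, the least delay satisfies*

$$n_1\asymp\frac L\rho\Big(1+\frac d{n_0\rho}\Big).$$

*Proof.* Let $K_0$ be the same model with $\lfloor k/2\rfloor$ in place of $k$. Then $K_0-K_0\subseteq K$. Every element of $K$ is a sum of at most three orthogonal elements of $K_0$, so $w(K)\le\sqrt3\,w(K_0)$.

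For $\Gamma$, take respectively all signed permutations, those preserving the partition into groups, and the signed permutations of rows and columns. In each case the left side of (4) equals $\|x\|^2\|u\|^2/p$. So $K$ is $\sqrt3$-regular on the ball, and hence on the cube.

The sparse model is rich by definition. The group model contains all vectors on $kp/N$ coordinates. It also contains all $k$-sparse vectors on a set of one coordinate per group, and one of these two subfamilies witnesses richness. The matrix model contains all matrices supported on $k$ fixed rows or on $k$ fixed columns, so it is rich too. Theorems 1 and 2 now apply. □

The restriction $k\ge2$ is needed for sparse vectors, because the all-ones sketch sees every 1-sparse change.

At constant error probability, the orders are as follows, with $w=\sqrt d$.

| The adversary sees | Least history $n_0\rho$ | Least delay $n_1\rho$ |
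|---|---|---|
| nothing | $1$ | $1$ |
| past sketching vectors | $w$ | $1+w^2/(n_0\rho)$ |
| past and future sketching vectors | $w$ | $w$ |
| past sketching vectors and sketches | $w^2$ | $1$ |

The first row is essentially the result of [2]. It also follows from Step 1 and the proof of Theorem 1, by keeping the $v_i$ secret and applying Lemma 1 to the line through $\Delta$.

For a direct comparison with [1], take sparse changes with $k\le\sqrt p$ and $\delta=1/p$. The guarantee there has history and localization error both of order $k\log p/\rho$. With the same history, our monitor has delay of order $\log p/\rho$ for every $\kappa$. When $\kappa=0$, history and delay can both be reduced to order $\sqrt k\log p/\rho$. When $\kappa$ is bounded away from zero, the history used in [1] is optimal.

## V. Conclusions

For weak sparse, group-sparse and low-rank changes, conditions (1)–(3) give the trade-off among history, delay, signal strength, confidence and eavesdropping, up to absolute constants. The Gaussian width measures the cost of exposing the sketches. It enters the required history to the first power when the sketching vectors are exposed, and to the second when their values are exposed too.

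Two questions remain open. For adaptive monitors we proved the product law (3) only for rich cones and sketching vectors with bounded entries, and we do not know whether it holds on the Euclidean ball. Also, our attack samples from a posterior distribution, which may be computationally hard, so efficient attackers may face different limits.

## References

[1] Y. Chi and Y. Wu, "Change-point estimation of high-dimensional streaming data via sketching," in *Asilomar Conference on Signals, Systems and Computers*, 2015.

[2] E. Arias-Castro, "Detecting a vector based on linear measurements," *Electronic Journal of Statistics*, vol. 6, 2012; arXiv:1112.6235.

[3] V. Chandrasekaran, B. Recht, P. Parrilo, and A. Willsky, "The convex geometry of linear inverse problems," *Foundations of Computational Mathematics*, vol. 12, 2012.

[4] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

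[5] L. Gross, "Logarithmic Sobolev inequalities," *American Journal of Mathematics*, vol. 97, 1975.

[6] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geometric and Functional Analysis*, vol. 6, 1996.

[7] S. Bobkov and F. Götze, "Exponential integrability and transportation cost related to logarithmic Sobolev inequalities," *Journal of Functional Analysis*, vol. 163, 1999.

[8] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Annals of Statistics*, vol. 28, 2000.

[9] S. Mendelson, "Learning without concentration," *Journal of the ACM*, vol. 62, 2015.

[10] Y. Cao, A. Thompson, M. Wang, and Y. Xie, "Sketching for sequential change-point detection," arXiv:1505.06770.

[11] A. Gopalan, B. Lakshminarayanan, and V. Saligrama, "Bandit quickest changepoint detection," in *NeurIPS*, 2021.

[12] V. V. Veeravalli, G. Fellouris, and G. V. Moustakides, "Quickest change detection with controlled sensing," arXiv:2310.17223.

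[13] H. Cho, T. Kley, and H. Li, "Detection and inference of changes in high-dimensional linear regression with non-sparse structures," arXiv:2402.06915.

[14] Y. Ingster, A. Tsybakov, and N. Verzelen, "Detection boundary in sparse regression," *Electronic Journal of Statistics*, vol. 4, 2010.

[15] A. Ambainis, "Communication complexity in a 3-computer model," *Algorithmica*, vol. 16, 1996.

[16] I. Newman and M. Szegedy, "Public vs. private coin flips in one round communication games," in *STOC*, 1996.

[17] L. Babai and P. Kimmel, "Randomized simultaneous messages: Solution of a problem of Yao in communication complexity," in *IEEE Conference on Computational Complexity*, 1997.

[18] M. Naor and G. N. Rothblum, "The complexity of online memory checking," *Journal of the ACM*, vol. 56, 2009.

[19] I. Mironov, M. Naor, and G. Segev, "Sketching in adversarial environments," *SIAM Journal on Computing*, vol. 40, 2011.

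[20] R. Bottesch, D. Gavinsky, and H. Klauck, "Equality, revisited," arXiv:1511.01211.

[21] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Transactions on Information Theory*, vol. 57, 2011.

[22] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *STOC*, 2019.

[23] S. Mendelson, G. Paouris, and R. Vershynin, "Can we spot a fake?" preprint, 2024.

[24] G. Smirnov, "Detecting adversarial attacks on random samples," arXiv:2408.06166.

[25] M. Hardt and D. P. Woodruff, "How robust are linear sketches to adaptive inputs?" in *STOC*, 2013.
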